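# A Short Convergence Proof for the Aggregate Subgradient Method in Nonsmooth DC Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem for the aggregate subgradient method of Bagirov, Taheri, Joki, Karmitsa and Mäkelä, which minimizes a difference of two finite convex (DC) functions on $\mathbb{R}^n$. The initial level set is assumed to be bounded, and the optimality tolerance is set to zero. It is shown that every limit point of the iterates is critical if the inner tolerance is reduced by a factor smaller than one. If that tolerance is kept fixed, it bounds the distance between the subdifferentials of the two components at every limit point, and this bound can be attained. The proof uses one Pythagorean inequality for the null steps and one telescoping sum for the serious steps.

**Keywords:** DC optimization, Nonsmooth optimization, Aggregate subgradient, Convergence analysis

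## 1 Introduction

Let $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$ be convex functions, not necessarily differentiable. We are concerned with the problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb{R}^n.\end{cases}\tag{1}$$

The aggregate subgradient method for Problem (1) is due to Bagirov, Taheri, Joki, Karmitsa and Mäkelä [1, 2]. Our comments refer to the report [1]. Its main result, Theorem 2, asserts that all limit points of the iterates are critical when the level sets are bounded and the optimality tolerance is zero. A proof has to show that each inner loop is finite and then identify the limit points.

The inner loop repeatedly takes the shortest vector of a segment, as in the algorithms of von Neumann [5] and Gilbert [7]. In [1], and also in the complexity analyses [6, 10, 13], its progress is estimated by expanding a quadratic along the segment and inserting a suitable trial parameter. The resulting recursion is then solved. In [6, 10] this is done through the reciprocal of the squared norm, a measure of progress familiar from [5].

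The limit points are studied in [1] by means of the spherical subdifferential and the $\varepsilon$-subdifferential. The argument written there covers the limit points of those iterates at which the radius is reduced. For the gradient sampling, discrete gradient and secant methods, Kiwiel [8, 9] treated all limit points by comparing the lengths of the steps with the decrease of the objective (see also [3]).

The proof in this paper is short for two reasons. First, the inversion $g\mapsto g/\|g\|^2$ turns the description of a null step into three linear inequalities. These give the increase of $\|g\|^{-2}$ at once, by the Pythagorean argument that Li and Long [11] use in online classification. Second, we compare each iterate with the first one, from that index on, whose aggregate subgradient is small. This device is standard for trust-region methods [4]. Combined with Kiwiel's estimate of the step lengths, it handles every limit point directly.

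One correction to the statement in [1] is necessary. The parameter range given there allows the reduction factor $\sigma_2$ of the inner tolerance to equal one, but the proof uses the convergence of this tolerance to zero, which requires $\sigma_2<1$. For $\sigma_2=1$ the assertion is false. We prove it in full for $\sigma_2<1$, and the same argument gives the best possible bound for $\sigma_2=1$.

Section 2 recalls the method and contains the whole proof. Section 3 gives the counterexample for $\sigma_2=1$ and compares the proof with earlier ones. Some concluding remarks form Section 4.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $S_1$ for the unit sphere, $B(x;r)$ for the open ball with center $x$ and radius $r$, and "conv" for the convex hull. The subdifferential $\partial\varphi(x)$ of a convex function $\varphi:\mathbb{R}^n\to\mathbb{R}$ consists of the vectors $u$ such that $\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle$ for all $y$. *Criticality* of $x$ for Problem (1) means that $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$. Only the following textbook facts are used.

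- **(P1)** The function $\varphi$ is continuous. The sets $\partial\varphi(x)$ are nonempty, convex and compact, and their union over any bounded set is bounded [12, Corollary 10.1.1, Theorems 23.4 and 24.7].
- **(P2)** For every $x$ and $\gamma>0$ there is $r>0$ such that $\partial\varphi(y)\subseteq\partial\varphi(x)+B(0;\gamma)$ for all $y\in B(x;r)$ [12, Corollary 24.5.1].
- **(P3)** If $h$ is the shortest vector of a convex set $K$, then $\langle z,h\rangle\ge\|h\|^2$ for all $z\in K$. (Differentiate $\|h+t(z-h)\|^2$ at $t=0$.)

## 2 The method and its convergence

We restate Algorithm 1 of [1] with optimality tolerance $\varepsilon=0$. Its stopping test $\tau_k\le\varepsilon$ is then never met and is left out. We also drop the inner index and the first minimization of each inner loop, which is over a single point. The current aggregate subgradient is denoted by $g$, and its last value in iteration $k$ by $g_k$.

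---

**Algorithm 1:** Aggregate subgradient method [1].

**Data:** $\sigma_1\in(0,1)$, $\sigma_2\in(0,1]$ and $0<c_2\le c_1<1$.

**Step 0.** Take $x_0\in\mathbb{R}^n$, $\tau_0>0$, $\delta_0>0$ and $k=0$.

*Inner loop*

**Step 1.** Take any $d\in S_1$, $u\in\partial f_1(x_k+\tau_kd)$ and $v_k\in\partial f_2(x_k)$. Put $g=u-v_k$.

**Step 2.** If $\|g\|\le\delta_k$, put $g_k=g$ and go to Step 5.

**Step 3.** Put $d=-g/\|g\|$. If $f(x_k+\tau_kd)-f(x_k)\le-c_1\tau_k\|g\|$, put $g_k=g$ and go to Step 6.

**Step 4** (Null step). Take $u\in\partial f_1(x_k+\tau_kd)$ and put $\xi=u-v_k$. Replace $g$ by the shortest vector of the segment $[g,\xi]$ and return to Step 2.

*Outer update*

**Step 5** (Reduction step). Put $x_{k+1}=x_k$, $\tau_{k+1}=\sigma_1\tau_k$ and $\delta_{k+1}=\sigma_2\delta_k$. Increase $k$ by one and return to Step 1.

**Step 6** (Serious step). Let $\alpha_k$ be the largest $\alpha\ge\tau_k$ such that

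$$f(x_k+\alpha d)-f(x_k)\le-c_2\alpha\|g_k\|.\tag{2}$$

Put $x_{k+1}=x_k+\alpha_kd$, $\tau_{k+1}=\tau_k$ and $\delta_{k+1}=\delta_k$. Increase $k$ by one and return to Step 1.

---

By construction, all the vectors $g$ and $\xi$ of iteration $k$ lie in the set

$$Q_k=\operatorname{conv}\{u-v_k:\ u\in\partial f_1(x_k+\tau_kd),\ d\in S_1\}.$$

By (P1), the norms of its elements are bounded by some $C_k>0$. We begin with the inner loop.

**Proposition 1.** Iteration $k$ of Algorithm 1 contains at most $C_k^2/\big((1-c_1)^2\delta_k^2\big)$ null steps.

*Proof.* Consider a null step that replaces $g$ by a vector $h\ne0$, and put

$$w=g/\|g\|^2,\qquad w_+=h/\|h\|^2.$$

The failure of the test in Step 3 and the subgradient inequalities for $u$ and $v_k$ give

$$-c_1\tau_k\|g\|<f(x_k+\tau_kd)-f(x_k)\le\tau_k\langle\xi,d\rangle.$$

Since $d=-\|g\|w$, this yields the first of the inequalities

$$\langle\xi,w\rangle<c_1,\qquad\langle\xi,w_+\rangle\ge1,\qquad\langle g,w_+\rangle\ge1=\langle g,w\rangle.$$

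The other two are (P3) for the segment $[g,\xi]$. The first two imply $\|w_+-w\|\ge(1-c_1)/C_k$ by the Cauchy–Schwarz inequality, and the third says that $\langle w,w_+-w\rangle\ge0$. Hence

$$\frac1{\|h\|^2}=\|w_+\|^2\ge\|w\|^2+\|w_+-w\|^2\ge\frac1{\|g\|^2}+\frac{(1-c_1)^2}{C_k^2}.\tag{3}$$

At the start of the first null step we have $\|g\|^{-2}\ge C_k^{-2}\ge(1-c_1)^2/C_k^2$. If an $m$-th null step is made, then at its start Step 2 and (3) give

$$\delta_k^{-2}>\|g\|^{-2}\ge m(1-c_1)^2/C_k^2.\qquad\square$$

We can now prove the convergence theorem. Let $\mathscr{L}(x_0)=\{x\in\mathbb{R}^n: f(x)\le f(x_0)\}$, and put

$$\delta_*=\begin{cases}0,&\sigma_2<1,\\ \delta_0,&\sigma_2=1.\end{cases}$$

**Theorem 1.** Let $\mathscr{L}(x_0)$ be bounded. Then Algorithm 1 generates an infinite bounded sequence $\{x_k\}$, and each of its limit points $\bar x$ satisfies

$$\min\{\|u-v\|:\ u\in\partial f_1(\bar x),\ v\in\partial f_2(\bar x)\}\le\delta_*.\tag{4}$$

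In particular, if $\sigma_2<1$, then every limit point of $\{x_k\}$ is critical for Problem (1).

*Proof.* Each inner loop ends by Proposition 1. If Step 6 is reached with $x_k\in\mathscr{L}(x_0)$, the set of $\alpha\ge\tau_k$ satisfying (2) is closed and bounded, and it contains $\tau_k$ because $c_2\le c_1$. Thus $\alpha_k$ exists. By induction, the sequence $\{x_k\}$ is infinite and stays in the compact set $\mathscr{L}(x_0)$. Both outer updates satisfy

$$c_2\|g_k\|\,\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1}),\tag{5}$$

so $f(x_k)$ decreases to a finite limit $\bar f$.

A serious step lowers $f$ by at least $c_2\tau_k\delta_k$ and changes neither $\tau_k$ nor $\delta_k$. Every run of consecutive serious steps is therefore finite, and there are infinitely many reduction steps. Consequently,

$$\tau_k\to0,\qquad\liminf_{k\to\infty}\|g_k\|\le\lim_{k\to\infty}\delta_k=\delta_*.\tag{6}$$

Fix $\gamma>0$. By (6), for every $k$ there is a first index $j=j(k)\ge k$ with $\|g_j\|\le\delta_*+\gamma$. Since $\|g_i\|>\gamma$ for $k\le i<j(k)$, summing (5) over these indices gives

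$$c_2\gamma\,\|x_{j(k)}-x_k\|\le f(x_k)-\bar f\longrightarrow0.\tag{7}$$

Along a subsequence on which $x_k\to\bar x$, we thus have $x_{j(k)}\to\bar x$ and $\tau_{j(k)}\to0$.

The set $D=\partial f_1(\bar x)-\partial f_2(\bar x)$ is convex and compact. Take $j=j(k)$ with $k$ far enough along this subsequence. By (P2), applied to $f_1$ and $f_2$ at $\bar x$, all the vectors $u-v_j$ that generate $Q_j$ lie in the convex set $D+B(0;2\gamma)$. Hence so does $g_j$, and

$$\min_{z\in D}\|z\|\le\|g_j\|+2\gamma\le\delta_*+3\gamma.$$

Letting $\gamma\downarrow0$ gives (4). $\square$

**Remark 1.** The maximality of $\alpha_k$ is not needed. Any $\alpha_k\ge\tau_k$ satisfying (2) may be taken, for instance $\alpha_k=\tau_k$. With such step lengths, (4) holds at every limit point $\bar x$ even if $\mathscr{L}(x_0)$ is unbounded. Indeed, $f(x_k)$ then decreases to $\bar f=f(\bar x)$, and the rest of the proof is unchanged.

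## 3 Sharpness and comparison

We first show that criticality can fail when $\sigma_2=1$, and that the bound (4) cannot be lowered.

**Example 1.** Let $\sigma_2=1$, and let the other parameters be arbitrary. Take $n=1$, $f_1(x)=\delta_0|x|$, $f_2(x)=0$ and $x_0=1$. All level sets are bounded. Every subgradient of $f_1$ has norm at most $\delta_0$, so every iteration ends with a reduction step, and $x_k=1$ for all $k$. Since $\partial f_1(1)=\{\delta_0\}$ and $\partial f_2(1)=\{0\}$, the limit is not critical and (4) holds with equality.

The case $\sigma_2=1$ is of practical interest, since the experiments in [1] use it with $\delta_0=10^{-7}$.

**Null steps.** Proposition 1 takes the place of [1, Proposition 3]. The shortest earlier treatment known to us of such a loop in a nonsmooth descent method is that of Kong and Lewis [10, Lemma 4.2 and the proof of Theorem 4.3], which follows [13]. It bounds a quadratic, chooses a trial parameter, obtains a recursion of the form $\rho_{i+1}\le\rho_i(1-\rho_i)$ and then converts this into an additive one. The additive estimate (3) is obtained without these steps.

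The shorter argument does not weaken the order of the bound. For fixed $c_1$, the bound in [1] grows like $(C_k/\delta_k)^2\log(C_k/\delta_k)$, whereas ours has no logarithm. For $c_1=1/2$ ours equals $4(C_k/\delta_k)^2$, and the corresponding bound in [10] has leading term $16(C_k/\delta_k)^2$.

**Limit points.** The proof in [1] relies on the compactness of the spherical subdifferential and on its inclusion in an $\varepsilon$-subdifferential (Propositions 1 and 2 and Theorem 1 there). It also uses the upper semicontinuity of $\partial_\varepsilon f_1(x)$ jointly in $x$ and $\varepsilon$. Here all of this is replaced by (P2) and the convexity of $D+B(0;2\gamma)$.

The single estimate (7) supplies the passage to arbitrary limit points, which is not carried out in [1]. It rests on the same kind of descent inequality as Kiwiel's analysis [8, Theorem 3.3], but it needs no argument by contradiction and no distinction between convergent and nonconvergent sequences.

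## 4 Concluding remarks

We have derived the convergence of the aggregate subgradient method from the two estimates (3) and (7). The first shows that every inner loop ends. The second shows that every limit point is approached by iterates with small aggregate subgradients. For a bounded initial level set and zero optimality tolerance, they give the criticality of all limit points when $\sigma_2<1$, and the sharp bound $\delta_0$ on the distance between the two subdifferentials when $\sigma_2=1$.
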